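# MoPool: The Exact Limits of Personalization from a Pooled Descriptor

Claude

*Autonomous unpublished manuscript*

## Abstract

Feed-forward personalization methods such as PeFLL pool the embeddings of a client's examples into a descriptor, which a hypernetwork turns into a model. We determine what can be learned in this way, for arbitrary embedding networks and hypernetworks. 1) If the clients' distributions overlap and their datasets are sufficiently larger than the descriptor, then $B$ pooled bits are worth about $B$ linear moments. This is a quantitative, finite-sample counterpart of the Pitman–Koopman–Darmois theorem. 2) For Gaussian multi-index models in dimension $d$, we find the optimal error, including its constant, for datasets and descriptors of polynomial size. It forms a staircase: between $d^k$ and $d^{k+1}$ bits nothing improves on moments of order $k$, until the descriptor can hold the dataset. 3) For logistic regression, no polynomial-size descriptor below that point matches a descriptor of near-linear size followed by one gradient step on the client.

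The proofs exploit that pooling is commutative. A fraction of every dataset can be regarded as drawn from one common distribution. These examples may be pooled first, so they are compressed before anything about the client is known.

## 1 Introduction

Personalized federated learning aims to give every client its own model. Usually this involves finetuning on the client's device, which costs computation and time. Scott et al. (2024) proposed to omit that step. In their method PeFLL, the client applies an embedding network to each example and averages the results. The server feeds this *descriptor* to a hypernetwork, whose output is the final model.

Their theory concerns the convergence of training and the transfer from observed to future clients. It does not say how good the best learner of this form is. Can a forward pass replace finetuning, and how large must the descriptor be?

There are two obstacles to an answer. First, a sum can encode much more than an empirical moment. Sums of hash values or of powers in a finite field can store individual examples, and a hypernetwork may decode them. Second, size alone is not the restriction, because a fully trained model with $d$ parameters fits into $O(d\log d)$ bits. A lower bound must use how the descriptor is computed.

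We overcome both obstacles. For general environments of overlapping clients we show that **pooling is essentially the method of moments**, whatever the pooling operation and the decoder. For multi-index models, which include networks with a client-specific first layer, we obtain **the exact asymptotic error of the best pooled learner**. It is attained by a simple method that we call MoPool (*moment pooling*). As a consequence, **one step of finetuning is worth more than any polynomial enlargement of the descriptor** that stops short of storing the data. For logistic regression with slope $\beta$, merely coming within a constant factor of that step takes $d^{\Theta(\beta^{2/3})}$ bits.

## 2 Related Work

*Pooled learners.* Hypernetworks were brought to personalization by Shamsian et al. (2021), and combined with dataset embeddings by Amosy et al. (2024) and Scott et al. (2024). The architecture is that of Deep Sets (Zaheer et al., 2017) and conditional neural processes (Garnelo et al., 2018). Known lower bounds on the pooled dimension concern the representation of set functions (Wagstaff et al., 2019; Syed et al., 2026) or of particular predictors (Young, 2026). We bound the statistical error of every such learner.

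*Sufficient statistics and moments.* By the Pitman–Koopman–Darmois theorem, a regular family has a sufficient statistic of fixed dimension only if it is an exponential family (Koopman, 1936). The information in a *given* list of moments, as the sample size tends to infinity, is also classical (Godambe, 1960; Hansen, 1982). Compressive learning (Gribonval et al., 2021) gives upper bounds for random features. Closest to our algorithm is PASS-GLM (Huggins et al., 2017), which uses polynomial moments as approximate sufficient statistics. We prove that, with suitable weights, such statistics are optimal among all pooled descriptors.

*Restricted learners.* Lower bounds are known under limited communication (Duchi et al., 2014; Barnes et al., 2020), under at most quadratic memory (Sharan et al., 2019; OpenAI, 2026), for first-order methods (Celentano et al., 2020), and for statistical queries (Damian et al., 2024). Munteanu et al. (2018) rule out small summaries for approximating the logistic loss on worst-case data. Our bounds hold for i.i.d. data and at every polynomial size.

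*Techniques.* Extracting a common component from many distributions is the "privacy blanket" of Balle et al. (2019). As in Barnes et al. (2020), we bound the Fisher information of a message and apply a van Trees inequality (Gill and Levit, 1995). Other standard tools are credited where they are used.

## 3 Method

A client is an index $\theta$ drawn from an environment $\mathcal T$. It has a distribution $D_\theta$ and a dataset $S=(Z_1,\dots,Z_m)$ sampled i.i.d. from it. A *$B$-bit pooled descriptor* is

$$v(S)=\phi(Z_1,\xi_1)\oplus\dots\oplus\phi(Z_m,\xi_m).\tag{1}$$

Here $\phi$ takes values in a commutative monoid $(G,\oplus)$ with at most $2^B$ elements, and the $\xi_i$ are independent random seeds. A *pooled learner* outputs $h(v(S))$.

The maps $\phi$ and $h$ are arbitrary and may depend on $\mathcal T$ and $m$. Our lower bounds therefore hold for any architecture and any number of training clients. An average of $l$ fixed-point numbers with $p$ bits each has $B=O(l(p+\log m))$. Max-pooling and the modular sums of secure aggregation are also covered. So are real-valued networks with polynomially bounded $\phi$ and polynomially Lipschitz $h$, after rounding. Some limit on precision is needed, since one real number can encode a dataset.

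**Index environments.** Write $\gamma_d$ for the standard Gaussian measure on $\mathbb R^d$, and $|\cdot|$ for the Euclidean or Frobenius norm. Fix an integer $r$, a probability measure $\nu$ on labels, and a probability density $\rho(y,z)>0$ with respect to $\nu\otimes\gamma_r$. A client is a uniformly random matrix $W\in\mathbb R^{d\times r}$ with orthonormal columns, and

$$D_W(dx,dy)=\rho(y,W^\top x)\,\gamma_d(dx)\,\nu(dy).$$

We assume throughout:

**(A)** $\rho$ is continuously differentiable in $z$, and $\rho$, $1/\rho$ and $|\nabla_z\rho|$ have finite moments of all orders under $\nu\otimes\gamma_r$.

This covers logistic regression and softmax classifiers whose logits are smooth Lipschitz functions of $W^\top x$. It also covers bounded smooth Lipschitz regression functions with Gaussian noise, and unlabeled mixtures of finitely many Gaussians with identity covariance. We study

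$$R^*(d,m,B)=\inf_{G,\phi,h}\ \mathbb E\,|h(v(S))-W|^2 .$$

Let $\mu=\rho\cdot(\nu\otimes\gamma_r)$ be the law of $(y,z)$ with $z=W^\top x$, and let $s=\nabla_z\log\rho$. Let $\mathcal P_k\subset L^2(\mu)$ consist of the polynomials in $z$ of degree less than $k$ whose coefficients are functions of $y$. With $P_k$ the componentwise projection of $s$ onto $\mathcal P_k$, define

$$J_k=\mathbb E_\mu[P_kP_k^\top],\qquad J_\infty=\mathbb E_\mu[ss^\top].$$

These $r\times r$ matrices do not depend on $d$, and $J_k$ increases to $J_\infty$ (Lemma B.1).

**MoPool.** Fix a large $L$. Let $Q_k$ equal $P_k$ for those labels at which all coefficients are at most $L$ in absolute value, and zero otherwise. Then $\tilde J_k=\mathbb E_\mu[Q_kQ_k^\top]$ tends to $J_k$ as $L\to\infty$.

> **Algorithm 1: MoPool-predict (order $k$)**
>
> 1. *Client* flags each example with probability $1/\log d$, and counts the flagged ($m_0$) and unflagged ($m_1$) examples.
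> 2. *Client* sums $x\,Q_1(y)^\top$ over the flagged examples.
> 3. *Client* sums $a(y)\,x^{\otimes j}$ over the unflagged examples, for all $j\le k$ and all coefficients $a$ of $Q_k$. It sends the counts and sums.
> 4. *Server* computes $\tilde W=\frac1{m_0}\sum_{\rm flagged}x_iQ_1(y_i)^\top\tilde J_1^{-1}$, and the nearest matrix $W_0$ with orthonormal columns.
> 5. *Server* returns the projection onto $\{|W|\le\sqrt r\}$ of
> $$\hat W=W_0+\frac1{m_1}\sum_{\rm unflagged}(I-W_0W_0^\top)\,x_i\,Q_k(y_i,W_0^\top x_i)^\top\tilde J_k^{-1}.\tag{2}$$

Equation (2) is a one-step estimator (van der Vaart, 1998). Because $Q_k$ is a polynomial, the server can evaluate it from the sums in line 3. After rounding, the descriptor has $O(d^k\log d)$ bits.

### 3.1 Information Guarantees

Our first result does not need the index structure. Attach to each client a function $f_\theta$ with $|f_\theta|\le1$ and $\mathbb E_{D_\theta}f_\theta=0$. Define

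$$\mathcal I^*(m,B)=\sup_v\ \frac1m\,\mathbb E\Big(\mathbb E\Big[\sum_{i=1}^m f_\theta(Z_i)\,\Big|\,v(S),\theta\Big]\Big)^2,\qquad 
\mathcal G_l=\sup_{\dim V\le l}\ \mathbb E_\theta\big\|\mathrm{Proj}_V f_\theta\big\|^2_{L^2(D_\theta)}.$$

The first supremum is over $B$-bit pooled descriptors. The second is over function spaces $V$ that do not depend on the client, with projections taken in $L^2(D_\theta)$.

Typically $f_\theta$ is the score of the model in some direction, which may be random and included in $\theta$. Then $\mathcal I^*$ is the largest average Fisher information per example that a descriptor can retain, and $\mathcal G_l$ is the information in the best $l$ linear moments.

**Theorem 3.1.** *Suppose that $c\le dD_\theta/dP_0\le1/c$ for all $\theta$, for some distribution $P_0$ and some $c\in(0,1)$. There is an absolute constant $C$ such that for all $m\ge2$ and $B,l\ge1$,*

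$$\sqrt{\mathcal I^*(m,B)}\le\sqrt{\mathcal G_l}+\frac C{c^2}\sqrt{\frac Bl+\frac{B\log m}m}.\tag{3}$$

*Conversely, $\mathcal I^*(m,B)\ge\mathcal G_l-3/m$ whenever $B\ge Cl\log(ml/c)$.*

The proof is in Appendix A.

**Discussion.** For fixed overlap $c$ and fixed accuracy, and for $m/\log m\gg B$, the best $B$-bit descriptor is worth between $\Omega(B/\log m)$ and $O(B)$ linear moments. Thus a small pooled descriptor is nearly sufficient exactly when the scores lie near one low-dimensional space. Scores that lie in such a space are the mark of an exponential family. Unlike the classical theorem, this statement is approximate, holds at finite sample size, and needs no smoothness of the statistic.

### 3.2 Accuracy Guarantees

For index environments the answer is exact, and it extends up to the size of the dataset.

**Theorem 3.2.** *Assume (A) and that $J_1$ is invertible. Let $m=d^{\alpha+o(1)}$ and $B=d^{b+o(1)}$, where $\alpha,b>1$, $b$ is not an integer, and $b\ne\alpha+1$. Then*

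$$\lim_{d\to\infty}\frac md\,R^*(d,m,B)=\begin{cases}\operatorname{tr}J_{\lfloor b\rfloor}^{-1}&\text{if } b<\alpha+1,\\[2pt] \operatorname{tr}J_\infty^{-1}&\text{if } b>\alpha+1.\end{cases}$$

*The lower bounds do not need $J_1$ to be invertible, if $\operatorname{tr}J^{-1}=\infty$ for singular $J$. If $\inf\rho>0$, the lower bound $\operatorname{tr}J_k^{-1}$ holds whenever $B=o(d^{k+1})$ and $B=o(md/\log d)$.*

The proof is in Appendix B.

**Discussion.** There are only two ways to improve a pooled learner. One is to multiply the descriptor size by about $d$, which buys one more order of moments. The other is to reach about $md$ bits and store the data. On each step of the staircase MoPool is optimal as $L\to\infty$, so no learned embedding has a better leading constant.

**Relation to previous work.** The theory of the method of moments fixes $\phi$, restricts the decoder and lets $m\to\infty$. Theorem 3.2 optimizes over both maps and lets them change with $m$ and $d$. This matters, as the second case shows. In supervised single-index models, the first $k$ with $J_k\neq0$ is the generative exponent of Damian et al. (2024). Theorem 3.2 gives every term of the sequence $(J_k)$ an operational meaning.

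## 4 Example: Logistic Regression

Let $r=1$ and $\mathbb P(y\mid z)=\sigma(\beta yz)$ for $y=\pm1$, where $\sigma(t)=1/(1+e^{-t})$ and $\beta\ge1$. We compare with *one-step finetuning*. There the server computes $W_0$ from a descriptor of $O(d\log d)$ bits. The client then evaluates (2) itself, with $s$ and $J_\infty$ in place of $Q_k$ and $\tilde J_k$. This is a single projected gradient step on the logistic loss.

**Corollary 4.1.** *One-step finetuning has error $(1+o(1))\,d/(mJ_\infty)$. For non-integer $1<b<\alpha+1$, the error of the best pooled learner with $d^{b+o(1)}$ bits is asymptotically larger by the factor*

$$\frac{J_\infty}{J_{\lfloor b\rfloor}}=\Theta\Big(\max\Big\{1,\frac\beta{b^{3/2}}\Big\}\Big),$$

*with absolute constants. This factor is strictly larger than $1$ for every $b$.*

The proof is in Appendix C. The gap is largest when the labels are nearly deterministic. One-step finetuning can also be run as a one-pass algorithm that stores $O(d)$ numbers, by using the first $m_0$ examples for $W_0$. Hence no lower bound that applies to all streaming algorithms could imply Theorem 3.2.

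## 5 Conclusion

We characterized what a hypernetwork can learn from a pooled descriptor. For overlapping clients, such descriptors are worth as much as linear moments. For Gaussian index models, their optimal error is an explicit staircase, which a single finetuning step can bypass.

Our results concern the best possible networks and not the cost of training them. We do not determine the transitions at integer $b$ or at $b=\alpha+1$. Assumption (A) also excludes some models, such as probit regression and noiseless labels.

## A Appendix - Information

All spaces are standard Borel and all maps jointly measurable. We write $|\cdot|$ for Hilbert space norms, $\|\cdot\|$ for operator norms, and $\|U\|_2=(\mathbb E|U|^2)^{1/2}$.

In the impossibility proofs we condition on the seeds, which can only help the learner. Thus $v=\bigoplus_i\phi_i(Z_i)$ for deterministic maps $\phi_i$. All bounds are uniform in these maps.

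### A.1 Three Lemmas

Let $D_\theta=\rho_\theta P_0$ with $\rho_\theta>0$, and fix $c\in(0,1)$. Independently of $\theta$, draw $\bar Z_1,\dots,\bar Z_m$ i.i.d. from $P_0$, and a set $I$ that contains each index independently with probability $c$. Put $v_I=\bigoplus_{i\in I}\phi_i(\bar Z_i)$.

The first lemma replaces the client's descriptor by $v_I$, which is independent of the client. It is the only place where commutativity is used.

**Lemma A.1.** *Let $g_\theta$ take values in a Euclidean space, and put*

$$\delta=\mathbb E_\theta P_0(\rho_\theta<c),\qquad \Gamma=\|g_\theta(\bar Z_1)\|_2,\qquad \Lambda=\Big\|\mathbb E\Big[\sum_{i\in I}g_\theta(\bar Z_i)\,\Big|\,I,v_I,\theta\Big]\Big\|_2 .$$

*Every $F=F(v,\theta)$ with $|F|\le1$ satisfies*

$$\mathbb E\Big\langle F,\sum_{i=1}^m\frac{g_\theta(Z_i)}{\rho_\theta(Z_i)}\Big\rangle\le\frac\Lambda c\|F\|_2+\frac{4m\Gamma}c\sqrt{m\delta}.$$

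*Proof.* Given $\theta$, draw further independent points $Z_i'$ from the distribution proportional to $(\rho_\theta-c\mathbf 1[\rho_\theta\ge c])P_0$. Let $I'=\{i\in I:\rho_\theta(\bar Z_i)\ge c\}$. Set $Z_i=\bar Z_i$ for $i\in I'$ and $Z_i=Z_i'$ otherwise. Given $\theta$, the $Z_i$ are then i.i.d. from $D_\theta$, and

$$\mathbb P(i\in I'\mid S,\theta)=c\,\mathbf 1[\rho_\theta(Z_i)\ge c]\,/\,\rho_\theta(Z_i).$$

The summands with $\rho_\theta(Z_i)<c$ contribute at most $m\Gamma\sqrt\delta$ to the left side of the claim. By the last display, the others contribute exactly

$$c^{-1}\,\mathbb E\Big\langle F(v,\theta),\sum_{i\in I'}g_\theta(\bar Z_i)\Big\rangle.$$

Let $\tilde v=v_I\oplus\bigoplus_{i\notin I}\phi_i(Z_i')$. With probability at least $1-m\delta$ we have $I'=I$, and then $v=\tilde v$ by commutativity. By Cauchy–Schwarz, replacing $(v,I')$ with $(\tilde v,I)$ costs at most $2m\Gamma\sqrt{m\delta}/c$.

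Now $F(\tilde v,\theta)$ is a function of $(I,v_I,\theta,Z')$, and $Z'$ is independent of $(I,\bar Z)$ given $\theta$. Conditioning on these variables bounds the resulting expression by

$$c^{-1}\Lambda\|F(\tilde v,\theta)\|_2\le c^{-1}\Lambda\big(\|F\|_2+\sqrt{m\delta}\big).$$

Finally, $\Lambda\le m\Gamma$. ∎

The next lemma limits what any $B$ bits can predict. Part (a) uses the symmetrization of Steinke and Zakynthinou (2020), and part (b) the Gaussian rotation of Maurey and Pisier (Pisier, 1986).

**Lemma A.2.** *Let $T$ take at most $2^B$ values.*

*(a) If $T$ is a function of i.i.d. points $Z_i$, and $\Phi$ is a bounded Hilbert-valued map with $\mathbb E\Phi(Z_1)=0$, then*

$$\Big\|\mathbb E\Big[\sum_i\Phi(Z_i)\,\Big|\,T\Big]\Big\|_2^2\le8B\ \mathbb E\Big\|\sum_i\Phi(Z_i)\otimes\Phi(Z_i)\Big\|.$$

*(b) If $T$ is a function of a standard Gaussian vector $X$, and $\Psi$ is a vector-valued polynomial with $\mathbb E\Psi(X)=0$, then*

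$$\|\mathbb E[\Psi(X)\mid T]\|_2^2\le5B\ \mathbb E\|\nabla\Psi(X)\|^2.$$

*Proof.* Let $\zeta$ be a vector of independent signs or standard Gaussians. For an event $A$ and $u=\mathbb E[\zeta\mid A]$, Jensen's inequality gives

$$e^{|u|^2}\le\mathbb E[e^{\langle u,\zeta\rangle}\mid A]\le e^{|u|^2/2}/\mathbb P(A).$$

Hence $|u|^2\le2\ln(1/\mathbb P(A))$. Averaging over the values of $T$ yields

$$\|\mathbb E[\zeta\mid T]\|_2^2\le2B.\tag{4}$$

(a) Draw independent pairs $(Z_i^+,Z_i^-)$ and signs $\varepsilon_i$, and set $Z_i=Z_i^{\varepsilon_i}$. Define the linear map $K\varepsilon=\sum_i\varepsilon_i(\Phi(Z_i^+)-\Phi(Z_i^-))$. The unused points are independent of $T$, so the conditional expectation in the claim equals $\mathbb E[K\varepsilon\mid T]$. Conditioning also on the pairs and using (4), its squared norm is at most $2B\,\mathbb E\|K\|^2$. Moreover $\mathbb E\|K\|^2\le4\,\mathbb E\|\sum_i\Phi(Z_i)\otimes\Phi(Z_i)\|$.

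(b) Let $M=\mathbb E[\Psi(X)\mid T]$ and let $X'$ be an independent copy of $X$. For each $t$, the vectors $X_t=X\sin t+X'\cos t$ and $\dot X_t=X\cos t-X'\sin t$ are independent standard Gaussians. With $U_t=\mathbb E[\dot X_t\mid X_t,T]$,

$$\|M\|_2^2=\mathbb E\langle M,\Psi(X)-\Psi(X')\rangle=\int_0^{\pi/2}\mathbb E\langle M,\nabla\Psi(X_t)U_t\rangle\,dt.$$

By (4), $\mathbb E[|U_t|^2\mid X_t]\le2B$. So the integrand is at most $\|M\|_2\,(2B\,\mathbb E\|\nabla\Psi(X)\|^2)^{1/2}$. The claim follows since $\pi^2/2<5$. ∎

**Lemma A.3** (after Rudelson, 1999). *Let $Y_i$ be independent positive semidefinite operators with integrable norms, whose ranks sum to at most $N$, where $N\ge2$. Then*

$$\mathbb E\Big\|\sum_iY_i\Big\|\le2\Big\|\sum_i\mathbb EY_i\Big\|+C\log N\ \mathbb E\max_i\|Y_i\|.$$

*Proof.* For fixed self-adjoint matrices of size $N$ and random signs, $\mathbb E\|\sum\varepsilon_iY_i\|\le\sqrt{2\ln(2N)}\,\|\sum Y_i^2\|^{1/2}$ (Tropp, 2015, Theorem 4.1.1). Symmetrize, apply this on the span of the ranges, and use $\sum Y_i^2\preceq\max_i\|Y_i\|\sum Y_i$. For $e=\mathbb E\|\sum Y_i\|$ we get

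$$e\le\Big\|\sum\mathbb EY_i\Big\|+C\big(e\log N\ \mathbb E\max_i\|Y_i\|\big)^{1/2}.$$

Solving for $e$ gives the claim. ∎

### A.2 Proof of Theorem 3.1

For a family $q=(q_\theta)$ write $\|q\|_2^2=\mathbb E_\theta\mathbb E_{D_\theta}q_\theta^2$. Then $\omega_j=\|f\|_2^2-\mathcal G_j$ is the infimal mean squared distance of $f_\theta$ from a fixed space of dimension at most $j$.

**Part I: a residual with no dominant direction.** Since $0\le\omega_l\le\omega_0\le1$, some $j<l$ has $\omega_j-\omega_{j+1}\le1/l$. Choose $V$ of dimension at most $j$, and $p_\theta\in V$, with $\|f-p\|_2^2\le\omega_j+1/l$. Put

$$A=\{z:\mathbb E_\theta\,\rho_\theta(z)(f_\theta-p_\theta)^2(z)\le1/c\},\qquad V'=\mathbf 1_AV,\qquad q_\theta=f_\theta-\mathbf 1_Ap_\theta.$$

We have $\mathbb E_\theta\rho_\theta f_\theta^2\le1/c$ everywhere, so discarding $p$ outside $A$ only lowers the error. Therefore

$$\|q\|_2^2\le\omega_{j+1}+2/l,\qquad \mathbb E_\theta\,\rho_\theta(z)q_\theta(z)^2\le1/c\ \text{ for all }z.\tag{5}$$

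For any $\psi\in L^2(P_0)$, the space $V'+\mathbb R\psi$ has dimension at most $j+1$, and $q_\theta$ and $f_\theta$ have the same distance from it. By Pythagoras and (5), $\|\mathrm{Proj}_{V'+\mathbb R\psi}\,q\|_2^2\le2/l$. With $\bar q_\theta=\mathbb E_{D_\theta}q_\theta$, this implies

$$\mathbb E_\theta(\mathbb E_{D_\theta}q_\theta\psi)^2\le\frac{2\,\mathbb E_{P_0}\psi^2}{cl},\qquad \mathbb E\,\bar q_\theta^2\le\frac2l,\qquad\|\mathbf 1_Ap\|_2\le\sqrt{\mathcal G_l}+\sqrt{2/l}.\tag{6}$$

The last bound uses $\mathbf 1_Ap=\mathrm{Proj}_{V'}(f-q)$.

**Part II: the descriptor cannot predict the residual.** Let $g_\theta=\rho_\theta(q_\theta-\bar q_\theta)$, and let $\Phi(z)$ be the element $\theta\mapsto g_\theta(z)$ of $L^2(\mathcal T)$. It has mean zero under $P_0$. By (5) and (6),

$$|\Phi(z)|^2\le6/c^2,\qquad \mathbb E_\theta(\mathbb E_{P_0}g_\theta\psi)^2\le\frac8{cl}\,\mathbb E_{P_0}\psi^2.$$

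The second bound controls the integral operator with kernel $g_\theta(z)$, and hence its adjoint. So $\|\mathbb E_{P_0}\Phi\otimes\Phi\|\le8/(cl)$.

Since $\theta$ is independent of $(I,\bar Z)$, the quantity in Lemma A.1 is $\Lambda=\|\mathbb E[\sum_{i\in I}\Phi(\bar Z_i)\mid I,v_I]\|_2$. Lemmas A.2(a) and A.3, applied given $I$, show that

$$\Lambda^2\le Cc^{-2}B\,(m/l+\log m).$$

Here $\delta=0$, so by scaling Lemma A.1 holds for all bounded $F$. By duality,

$$\Big\|\mathbb E\Big[\sum_i(q_\theta(Z_i)-\bar q_\theta)\,\Big|\,v,\theta\Big]\Big\|_2\le\Lambda/c.$$

**Combination.** The sum $\sum_if_\theta(Z_i)$ is this centered sum plus the centered sum of the $(\mathbf 1_Ap_\theta)(Z_i)$. The latter has norm at most $\sqrt m\,\|\mathbf 1_Ap\|_2$. Now (6) gives (3).

**Converse.** Given $V$ of dimension at most $l$, let $\varphi$ be the vector of an orthonormal basis in $L^2(P_0)$. The projection $p_\theta=\langle a_\theta,\varphi\rangle$ of $f_\theta$ has $|a_\theta|^2\le1/c$. Clip $\varphi$ to $[-K,K]$, round it to multiples of $1/K$, and sum over the examples. This takes $O(l\log(mK))$ bits, and clipping occurs with probability at most $ml/(cK^2)$.

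Let $U=m^{-1/2}\sum_if_\theta(Z_i)$. Let $U'$ be $m^{-1/2}\sum_i(p_\theta(Z_i)-\mathbb E_{D_\theta}p_\theta)$, truncated to $[-\sqrt m,\sqrt m]$. Since $|U|\le\sqrt m$, we have $\|U-U'\|_2\le\|f-p\|_2$. If $K$ is a sufficiently large fixed power of $ml/c$, some function of $(v,\theta)$ is within $1/m$ of $U'$ in $L^2$. Thus

$$\|\mathbb E[U\mid v,\theta]\|_2^2\ge\|f\|_2^2-(\|f-p\|_2+1/m)^2\ge\|p\|_2^2-3/m.$$

Take the supremum over $V$. ∎

## B Appendix - Accuracy

Here $P_0=\gamma_d\otimes\nu$, $\Pi=WW^\top$ and $z_i=W^\top x_i$. Constants may depend on everything except $d$, $m$, $B$ and the learner.

Given $W$, the vector $(I-\Pi)x_i$ is standard Gaussian on the range of $I-\Pi$ and independent of $(y_i,z_i)$. For scalar or vector-valued $q\in L^2(\mu)$ it follows that

$$\Xi[q]:=\sum_{i=1}^m(I-\Pi)x_i\,q(y_i,z_i)^\top\quad\text{satisfies}\quad\|\Xi[q]\|_2^2=m(d-r)\,\mathbb E_\mu|q|^2.\tag{7}$$

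### B.1 Lower Bound

Let $\mathrm{He}_j$ be the Hermite polynomials. A *dual function of degree $j$* is

$$f(y,z)=a(y)\,\mathrm{He}_j(\langle u,z\rangle)\,/\,\rho(y,z),$$

with $a$ bounded and $u\in\mathbb R^r$ a unit vector. By (A) it lies in $L^2(\mu)$.

**Lemma B.1.** *The space $\mathcal P_k$ is the orthogonal complement in $L^2(\mu)$ of the dual functions of degree at least $k$. The union of the $\mathcal P_k$ is dense.*

*Proof.* For $q\in L^2(\mu)$, Hölder's inequality and (A) put both $q$ and $q\rho$ in $L^{3/2}(\nu\otimes\gamma_r)$. Polynomials are dense in $L^3(\gamma_r)$, so a function in $L^{3/2}(\gamma_r)$ is determined by its Hermite coefficients. The functions $\mathrm{He}_j(\langle u,\cdot\rangle)$ span the Hermite polynomials of degree $j$ on $\mathbb R^r$.

Now $q$ is orthogonal to the dual functions of degree at least $k$ exactly if, for almost every $y$, the Hermite coefficients of $q(y,\cdot)$ of these degrees vanish. This means $q\in\mathcal P_k$. If $q$ is orthogonal to every $\mathcal P_k$, then all Hermite coefficients of $q\rho$ vanish, so $q=0$. ∎

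The next lemma says that a pooled descriptor does not see dual functions of high degree.

**Lemma B.2.** *Suppose that $b<\min\{k+1,\alpha+1\}$, or that $\inf\rho>0$ and $B=o(\min\{d^{k+1},md/\log d\})$. Let $f$ be a fixed dual function of degree $j\ge k$. Uniformly over descriptors and over $F=F(v,W)\in\mathbb R^d$ with $|F|\le1$,*

$$\mathbb E\langle F,\Xi[f]\rangle\le o(\sqrt{md})\,\|F\|_2+o(1).$$

*Proof.* Let $H(x)=\mathbb E_{g\sim\gamma_d}(x+\sqrt{-1}\,g)^{\otimes(j+1)}$ be the Hermite tensor of order $j+1$. It is symmetric and has mean zero under $\gamma_d$. For every tensor $A$ we have the standard bounds

$$\mathbb E\langle A,H\rangle^2\le C|A|^2,\qquad \mathbb E|\nabla\langle A,H\rangle|^2\le C|A|^2,\qquad\|\nabla H(x)\|^2\le C(|x|^2+d)^j.\tag{8}$$

The first two follow from Hermite orthogonality, and the third from differentiating the definition.

Write $A[w]\in\mathbb R^d$ for the contraction of $A$ with $w^{\otimes j}$, and put $w=Wu$. For $e\perp w$ we have $\langle e,H(x)[w]\rangle=\langle e,x\rangle\,\mathrm{He}_j(\langle w,x\rangle)$. Hence $\Xi[f]$ is the sum in Lemma A.1 for

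$$g_W(x,y)=(I-\Pi)\,a(y)H(x)[w].$$

Consider the tensor

$$M=\mathbb E\Big[\sum_{i\in I}a(\bar y_i)H(\bar x_i)\,\Big|\,I,v_I\Big].$$

It is independent of $W$, and $\Lambda\le\|M[w]\|_2$.

**Part I: averaging over the client.** The vector $w$ is uniform on the unit sphere. Write it as $g/|g|$, and use $\mathbb E|g|^{2j}\ge d^j$ and Wick's formula. This gives

$$\mathbb E_w|M[w]|^2\le d^{-j}\,\mathbb E_g|M[g]|^2\le Cd^{-j}\sum_{0\le t\le j/2}|\operatorname{tr}^tM|^2,\tag{9}$$

where $\operatorname{tr}^t$ contracts $t$ pairs of indices.

Each of the $d^{j+1-2t}$ entries of $\operatorname{tr}^tH$ has the form $\langle A,H\rangle$ with $|A|^2=d^t$. By Jensen's inequality, independence and (8), for $t\ge1$,

$$\mathbb E|\operatorname{tr}^tM|^2\le Cmd^{j+1-t}\le Cmd^j.\tag{10}$$

**Part II: the term $t=0$.** Condition on $I$ and on the labels $\bar y_i$, which under $P_0$ are independent of the inputs. Apply Lemma A.2(b) to $\Psi=\sum_{i\in I}a(\bar y_i)H(\bar x_i)$. Here $\|\nabla\Psi\|^2=\|\sum_iY_i\|$ with

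$$Y_i=a(\bar y_i)^2\,\nabla H(\bar x_i)\nabla H(\bar x_i)^*.$$

Each $Y_i$ has rank at most $d$. By (8), $\|\mathbb EY_i\|\le C$. Since $m$ is polynomial in $d$, also $\mathbb E\max_i\|Y_i\|\le Cd^j$. Lemma A.3 yields

$$\mathbb E|M|^2\le CB\,(m+d^j\log d).\tag{11}$$

**Combination.** By (9)–(11) and $j\ge k$,

$$\frac{\Lambda^2}{md}\le C\Big(\frac B{d^{k+1}}+\frac{B\log d}{md}+\frac1d\Big).$$

Under the second hypothesis, take $c=\min\{\inf\rho,1/2\}$. Then $\delta=0$, and Lemma A.1 gives the claim.

Under the first hypothesis, the right side is at most $d^{-\tau+o(1)}$ with $\tau=\min\{k+1-b,\alpha+1-b,1\}>0$. Take $c=d^{-\tau/4}$, so that $\Lambda/c=o(\sqrt{md})$. By (A) and Markov's inequality, $\delta\le c^p\,\mathbb E_{P_0}\rho^{-p}$ for every $p$. So $\delta$ decays faster than every power of $d$. As $\Gamma=O(\sqrt d)$, the last term in Lemma A.1 is $o(1)$. ∎

**Proof of the lower bounds in Theorem 3.2.** For a $C^1$ function $\mathcal L$ on a unit sphere of dimension $n$, with uniform $w$, the divergence theorem gives $\mathbb E[\nabla^{\rm sph}\mathcal L]=n\,\mathbb E[w\mathcal L]$.

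Given the other columns, each column of $W$ is uniform on a sphere of dimension $d-r$, whose tangent space is the range of $I-\Pi$. Apply the identity column by column to the likelihood $\mathcal L(W)=\prod_i\rho(y_i,W^\top x_i)$. This shows

$$\mathbb E[\Xi[s]\mid S]=(d-r)\,\mathbb E[W\mid S].\tag{12}$$

We may assume $|h|\le\sqrt r$, since projecting onto this ball lowers the error. Put $F=h(v)-W$ and $R=\|F\|_2^2$. Fix $\lambda>0$ and $A=(J_k+\lambda I)^{-1}$. From (12) and $W^\top\Xi[s]=0$,

$$\mathbb E\langle F,\Xi[s]A\rangle=(d-r)\,\mathbb E\langle h(v),WA\rangle\ge(d-r)\big(\operatorname{tr}A-|A|\sqrt R\big).\tag{13}$$

Fix $\eta>0$. By Lemma B.1 we can write $s=P_k+f+e$, where $\mathbb E_\mu|e|^2\le\eta^2$ and each component of $f$ is a finite sum of dual functions of degree at least $k$. This decomposition does not depend on $d$.

Bound the contributions of $P_k$ and $e$ by Cauchy–Schwarz and (7), using $\operatorname{tr}(AJ_kA)\le\operatorname{tr}A$. Bound that of $f$ by Lemma B.2, applied to the rescaled columns of $FA$. We obtain

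$$\mathbb E\langle F,\Xi[s]A\rangle\le\sqrt{mdR}\,\big(\sqrt{\operatorname{tr}A}+|A|\eta+o(1)\big)+o(1).$$

Compare this with (13) and use $d=o(\sqrt{md})$. Letting $d\to\infty$ and then $\eta\to0$ gives $\liminf mR/d\ge\operatorname{tr}A$. Letting $\lambda\to0$ gives the bound $\operatorname{tr}J_k^{-1}$. For $b<\alpha+1$ take $k=\lfloor b\rfloor$.

With $s$ in place of $P_k$ and $f=e=0$, the same argument gives the bound $\operatorname{tr}J_\infty^{-1}$ for every estimator, pooled or not. ∎

### B.2 Upper Bound

Let $L$ be large enough that $\tilde J_1$ and $\tilde J_k$ are invertible. Since $s-P_k\perp\mathcal P_k$, we have $\mathbb E_\mu[sQ_k^\top]=\tilde J_k$. So the following lemma applies to $Q=Q_k$.

**Lemma B.3.** *Let $Q(y,z)\in\mathbb R^r$ and its first two derivatives in $z$ be bounded by a polynomial in $|z|$. Suppose that $J=\mathbb E_\mu[QQ^\top]=\mathbb E_\mu[sQ^\top]$ is invertible. Then Algorithm 1, with $Q$ and $J$ in (2), has error at most $(\operatorname{tr}J^{-1}+o(1))\,d/m$.*

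*Proof.* The output is bounded, so events of probability $o(d/m)$ may be ignored. Condition on $W$, and on flags for which $m_0$ is within a factor $2$ of $m/\log d$. Integration by parts in $z$ gives

$$\mathbb E_\mu[sQ^\top]=\mathbb E_\mu[zQ^\top-\nabla Q],\qquad(\nabla Q)_{ab}=\partial_aQ_b.\tag{14}$$

**Part I: the initial estimate.** By (14), $\mathbb E[xQ_1(y)^\top]=W\tilde J_1$. So $E=\tilde W-W$ is an average of $m_0$ independent centered terms, and

$$\mathbb E|E|^4\le C(d/m_0)^2,\qquad\mathbb E|W^\top E|^2\le C/m_0.$$

Both bounds are $o(d/m)$, because $\alpha>1$. Let $\Delta=W-W_0$. Then $|\Delta|\le2|E|$. Since $W_0$ is the polar factor of $\tilde W$,

$$|W_0-\tilde W|\le|\tilde W^\top\tilde W-I|\le2|W^\top E|+|E|^2.$$

With $\Pi_0=W_0W_0^\top$ we have $|\Pi_0\Delta|\le|W^\top\Delta|+|\Delta|^2$ and $|W^\top\Delta|\le|W^\top E|+|W_0-\tilde W|$. Hence

$$\mathbb E|\Pi_0\Delta|^2+\mathbb E|\Delta|^4=o(d/m).\tag{15}$$

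**Part II: the correction.** Condition also on $W_0$, which is independent of the unflagged examples. Write $x=Wz+(I-\Pi)x$, and integrate by parts in the Gaussian second term:

$$\mathbb E\big[(I-\Pi_0)x\,Q(y,W_0^\top x)^\top\big]=(I-\Pi_0)W\ \mathbb E\big[zQ(y,W_0^\top x)^\top-W^\top W_0\,\nabla Q(y,W_0^\top x)\big].$$

Every $L^p$ norm of $W_0^\top x-z=-\Delta^\top x$ is $O(|\Delta|)$. By (14), the last expectation is therefore $J+O(|\Delta|)$. Also $(I-\Pi_0)W=(I-\Pi_0)\Delta$. So the conditional mean of $\hat W-W$ is $-\Pi_0\Delta+O(|\Delta|^2)$, which is negligible by (15).

Since $\||x|^2-d\|_2=O(\sqrt d)$, the conditional variance is at most

$$\frac1{m_1}\mathbb E\big[|x|^2\,|J^{-1}Q(y,W_0^\top x)|^2\big]=\frac d{m_1}\big(\operatorname{tr}J^{-1}+O(|\Delta|+d^{-1/2})\big).$$

Finally, $m_1/m\to1$ and $\mathbb E|\Delta|\to0$. ∎

**Proof of the upper bounds in Theorem 3.2.** Clip the coordinates of each $x_i$ to $[-d,d]$. Round them, and the coefficient values $a(y_i)$ of $Q_1$ and $Q_k$, to multiples of $d^{-K}$.

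Outside an event of probability $o(d/m)$, nothing is clipped and $|\tilde W-W|\le1/2$. There, rounding changes the output by at most $d^{C-K}$, with $C$ independent of $K$. So Lemma B.3 remains true for a large constant $K$.

Each of the $O(d^k)$ sums in Algorithm 1 is now a scaled integer of polynomial size, and can be computed modulo an integer of polynomial size. The descriptor has the form (1) with $O(d^k\log d)$ bits, which is eventually less than $B$ for $k=\lfloor b\rfloor$. Letting $L\to\infty$ gives $\limsup mR^*/d\le\operatorname{tr}J_k^{-1}$.

Now let $b>\alpha+1$, and let $k$ be arbitrary. Encode each rounded input, with its flag and coefficient values, as an element $t$ of a prime field $\mathbb F_p$ with $p>m$ and $\log p=O(d\log d)$. Use the embedding $(t,t^2,\dots,t^m)\in\mathbb F_p^m$. By Newton's identities its sum determines the multiset of encoded examples, so the server can run Algorithm 1 itself. This takes $O(md\log d)\le B$ bits. Let $L\to\infty$ and then $k\to\infty$. ∎

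## C Appendix - Logistic Regression

**Proof of Corollary 4.1.** Take $\nu$ uniform on $\{\pm1\}$ and $\rho=2\sigma(\beta yz)$. Assumption (A) holds. The score $s=\beta y\,\sigma(-\beta yz)$ satisfies the hypotheses of Lemma B.3. Together with the lower bound for arbitrary estimators in Appendix B.1, this gives the error of one-step finetuning.

The score is not a polynomial, so $J_k<J_\infty$. By Theorem 3.2, it remains to prove

$$J_k=\Theta(\min\{k^{3/2},\beta\})\qquad(1\le k\le\infty).$$

Write $\gamma$ for the standard normal density. Let $\kappa(z)=\beta\sigma'(\beta z)$, the probability density with distribution function $\sigma(\beta z)$. By symmetry between the two labels,

$$J_k=2\sup_{\deg p<k}\frac{(\int p\,\kappa\,\gamma)^2}{\int p^2\,\sigma(\beta z)\,\gamma},\qquad J_\infty\le2\beta\int\kappa\gamma\le\beta.\tag{16}$$

**Part I: upper bound.** We claim that for $\deg p<k$ and all $t$,

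$$p(t)^2\gamma(t)^2\le Ck^{3/2}\int_t^\infty p^2\gamma.\tag{17}$$

Expansion in Legendre polynomials gives $q(t)^2\le(n^2/A)\int_t^{t+A}q^2$ for $\deg q<n$ and $A>0$. There are two cases.

- If $|t|\le\sqrt k$, take $A=\sqrt k$, and let $q$ be $p$ times the Taylor polynomial of $e^{-z^2/4}$ with $8k$ terms. On $|z|\le2\sqrt k$ the Taylor remainder is at most $(e/8)^{8k}\le e^{-k}/2$, so the relative error is at most $1/2$. As $\deg q<17k$, (17) follows.
- If $|t|>\sqrt k$, take $q=p$ and $A=1/|t|$. On this interval $\gamma$ varies by a bounded factor, and $k^2|t|\gamma(t)\le|t|^5\gamma(t)\le C$. Again (17) follows.

By Jensen's inequality, (17) and Fubini's theorem,

$$\Big(\int p\kappa\gamma\Big)^2\le\int p^2\gamma^2\kappa\le Ck^{3/2}\int p^2\sigma(\beta z)\gamma.$$

With (16), this gives $J_k\le C\min\{k^{3/2},\beta\}$.

**Part II: lower bound.** By monotonicity it suffices to treat odd $k$ with $k^{3/2}\le\beta$. Put $A=8\sqrt k$ and

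$$p(z)=\Big(\frac{\sin k\vartheta}{k\sin\vartheta}\Big)^2,\qquad \sin^2\vartheta=z/A.$$

This is the square of a real polynomial in $z$, and it has degree $k-1$. Its trigonometric and hyperbolic forms give the following bounds.

- For $0\le z\le A$, we have $p\le\min\{1,A/(k^2z)\}$.
- For $z>A$, we have $p^2\le(4z/A)^{2k}\le e^{z^2/8}$.
- For $z<0$, we have $1\le p\le\exp(2k\sqrt{|z|/A})$. With $u=k^{3/2}|z|$, this gives $p^2\sigma(\beta z)\le e^{\sqrt{2u}-u}$.

Each range contributes $O(k^{-3/2})$ to the denominator in (16). In the numerator,

$$\int p\kappa\gamma\ge\int_{-1}^0\kappa\gamma\ge\gamma(1)\big(\tfrac12-\sigma(-1)\big)>0.$$

Hence $J_k=\Omega(k^{3/2})$. In particular $J_1>0$, as Theorem 3.2 requires. ∎
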